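# Accelerated Variance Reduction with Non-uniform Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVRG++ with non-uniform sampling minimizes a composite average of smooth convex functions using independently drawn components. We give an accelerated method that allows the components to arrive from any known irreducible Markov chain. It reaches expected error $\varepsilon$ with $O(\tau\log^2(2\tau)+\sqrt{H\Theta/\varepsilon})$ component gradients in expectation. Here $\Theta$ bounds the squared initial distance to a minimizer, $\tau$ is one plus the maximal hitting time, and $H$ is an explicit function of the chain and the smoothness constants. For every chain and all smoothness constants, we show that in high dimension the second term is optimal up to a factor $O(\sqrt{\log 2\tau})$. For independent sampling from any distribution, it is optimal up to a constant. Slow mixing need not affect this term: with equal smoothness constants, a random walk on a five-dimensional torus matches independent sampling. The method stores two vectors per component.

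## 1 Introduction

We consider the minimization of

$$F(x)=f(x)+\Psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

over $\mathbb R^d$. Each $f_i$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$, and $\Psi$ is closed, proper and convex with an available proximal map. Ridge regression, the lasso and penalized logistic regression all have this form. We assume that a minimizer $x^*$ exists and that the starting point satisfies $\|x_0-x^*\|^2\le\Theta$. We write $\bar L=\frac1n\sum_iL_i$.

Kern and György (2016) showed that SVRG++, with indices drawn proportionally to $L_i$, reaches expected error $\varepsilon$ after

$$O\Big(n\log\frac{F(x_0)-F(x^*)}{\varepsilon}+\frac{\bar L\Theta}{\varepsilon}\Big) \tag{2}$$

component gradients. Acceleration reduces the second term to $\sqrt{n\bar L\Theta/\varepsilon}$ (Allen-Zhu, 2017; Lan et al., 2019). For equal $L_i$ this term is optimal (Woodworth and Srebro, 2016), and the first term can be lowered to $n\log\log n$ (Song et al., 2020). For strongly convex problems, Jin et al. (2022) and Wang and Zhang (2022) replace $\sqrt{n\bar L}$ by the smaller quantity $\sum_i\sqrt{L_i/n}$.

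All these analyses use independent indices. These are unavailable when, for instance, the data sit on the nodes of a network and the iterate travels along its edges. The indices then form a Markov chain. Guarantees in this setting have been expressed through mixing times (Duchi et al., 2012; Beznosikov et al., 2023; Hendrikx, 2023) or, for non-accelerated methods, through hitting times (Even, 2023; Powell and Lyu, 2024). Even (2023) also gives lower bounds in terms of the maximal hitting time. To our knowledge, the optimal rate for a given chain and given $L_1,\dots,L_n$ was not known.

In this paper we determine this rate up to logarithmic factors, in the dimension-free setting. Theorem 1 removes the independence assumption behind (2) and improves $1/\varepsilon$ to $1/\sqrt\varepsilon$. Theorem 2 gives a nearly matching lower bound for each individual chain. Neither theorem requires reversibility or aperiodicity. The cost of dependence turns out to be a *variance of hitting times*, taken under the distribution from which Kern and György sample.

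## 2 Accelerated variance reduction with Markovian sampling (AVR-MS)

Let $i_1,i_2,\dots$ be an irreducible Markov chain on $\{1,\dots,n\}$ with known transition matrix $P$ and stationary distribution $\pi$. At step $t$, a method may query only $f_{i_t}$, at one point. In particular, full gradients must be collected along the chain. Independent sampling is the case where all rows of $P$ are equal.

Put $\varphi_i=f_i/n$, $\ell_i=L_i/n$ and $q_i=\ell_i/\bar L$. Let $T_{ij}$ be the expected time to reach $j$ from $i$, with $T_{ii}=0$. Define $\tau=1+\max_{i,j}T_{ij}$ and

$$H=H_1+H_2,\qquad H_1=\max_i\frac{\ell_i}{\pi_i^2},\qquad H_2=\bar L\,\max_{i,k}\operatorname{Var}_{j\sim q}\big(T_{ij}-T_{kj}\big).$$

The method uses the doubly centered matrix of hitting times and the weights

$$K=(I-\mathbf 1q^\top)\,T\,(I-q\mathbf 1^\top),\qquad \nu_i=q_i/\pi_i .$$

It keeps an iterate $z$ and, for each component, a point $y_j$ and a slope $g_j$. The pair $(y_j,g_j)$ describes a quadratic upper model of $\varphi_j$, as in MISO (Mairal, 2015). The sampled component is refreshed as in the gradient extrapolation method of Lan and Zhou (2018).

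The new step is that, whenever $z$ moves, every $y_j$ slides along its model by an amount determined by $K$. This needs no gradient evaluations, and it cancels the error caused by dependent indices. The outer loops combine decreasing regularization (Allen-Zhu and Hazan, 2016) with accumulating regularization (Allen-Zhu, 2018; Lan et al., 2023).

---

**Algorithm 1** AVR-MS$(x_0,S)$

1. Set $R\leftarrow\Psi$ and $\mu_k=4^{k-S}\bar L$ for $0\le k\le S$.
2. **For** $s=0,\dots,S-1$:
   - Follow the chain until every $j$ has appeared, setting $y_j\leftarrow x_s$ and $g_j\leftarrow\nabla\varphi_j(x_s)$. Set $z\leftarrow x_s$.
   - **For** $k=S,S-1,\dots,s$, run Epoch$\big(R+\frac{\mu_k}2\|\cdot-x_s\|^2,\ \mu_k\big)$.
   - Set $R\leftarrow R+\frac{\mu_s}2\|\cdot-x_s\|^2$ and $x_{s+1}\leftarrow z$.
3. Collect $\nabla f(x_S)$ along the chain.
4. **Return** $\tilde x=\operatorname{argmin}_u\{\frac{\bar L}2\|u-x_S\|^2+\langle\nabla f(x_S),u\rangle+\Psi(u)\}$.

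**Epoch**$(R,\sigma)$

Set $\theta=\max\{6\tau,4\sqrt{H/\sigma}\}$ and $\Pi\leftarrow1$. **While** $\Pi<2^{11}$:

1. Receive the next index $i$. For all $j$, set $h_j=K_{ij}+\mathbb 1\{j=i\}/\pi_i$ and $m_j=\theta+h_j$.
2. Set $y_i\leftarrow y_i+\frac{z-y_i}{\pi_im_i}$, then $\delta\leftarrow\nabla\varphi_i(y_i)-g_i$ and $g_i\leftarrow g_i+\delta$.
3. With $\alpha=\sigma\theta-\sum_j\ell_jh_j(h_j-\nu_i)/m_j$, compute
$$z^+=\operatorname{argmin}_u\Big\{\frac\alpha2\|u-z\|^2+\Big\langle\nu_i\sum_jg_j-K_{ii}\delta,\ u\Big\rangle+\nu_iR(u)\Big\}.$$
4. For all $j$, set $y_j\leftarrow y_j+\frac{h_j}{m_j}(z^+-z)$ and $g_j\leftarrow g_j+\frac{\ell_jh_j}{m_j}(z^+-z)$.
5. Set $z\leftarrow z^+$ and $\Pi\leftarrow\Pi\,(1+\nu_i/(2\theta))$.

---

**Theorem 1.** *Assume that each $f_i$ is convex and $L_i$-smooth and that $P$ is irreducible. For any initial state of the chain and any integer $S\ge0$, Algorithm 1 satisfies*

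$$\mathbb E[F(\tilde x)-F(x^*)]\le\frac{\bar L\|x_0-x^*\|^2}{4^S}.$$

*The expected number of steps of the chain, and hence of component gradients, is*

$$O\Big(\tau(S+1)(S+\log 2n)+2^S\sqrt{H/\bar L}\Big).$$

Take $S=\max\{0,\lceil\log_4(\bar L\Theta/\varepsilon)\rceil\}$. Lemma 1 below gives $n\le\tau$ and $\bar L\le H$. The first term is therefore $O(\tau\log^2 2\tau)$ if $S\le4\log_2 2\tau$, and $O(2^S)$ otherwise. Thus expected error $\varepsilon$ costs

$$O\Big(\tau\log^2(2\tau)+\sqrt{H\Theta/\varepsilon}\Big) \tag{3}$$

steps in expectation. By Markov's inequality, a fixed budget of the same order gives an $\varepsilon$-optimal point with probability $9/10$.

### 2.1 Hitting times

We use two standard facts about finite irreducible chains. First, the fundamental matrix $Z=(I-P+\mathbf 1\pi^\top)^{-1}$ satisfies

$$Z\mathbf 1=\mathbf 1,\qquad PZ=ZP=Z-I+\mathbf 1\pi^\top,\qquad T_{ij}=(Z_{jj}-Z_{ij})/\pi_j \tag{4}$$

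(Kemeny and Snell, 1960). Second, from any start, the expected time to visit all states is $O(\tau\log 2n)$. This is Matthews' bound; see Levin and Peres (2017).

**Lemma 1.** *We have $n\le\tau$ and $\bar L\le H_1$. For every $i$, with $h$ as in line 1 of an epoch,*

$$\sum_kP_{ik}K_{kj}=h_j-\nu_i\quad\text{for all }j. \tag{5}$$

*Moreover,*

$$|K_{ij}|\le2\tau,\quad |h_j|\le3\tau,\quad \nu_i\le\tau,\quad \sum_j\ell_jK_{ij}^2\le H,\quad\sum_j\ell_jh_j^2\le2H,\quad \bar L\nu_i^2\le H.$$

*Proof.* Equation (4) gives

$$PT=T-\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/\pi). \tag{6}$$

The diagonal entries show that $1/\pi_i\le\tau$, so $n\le\tau$ and $\nu_i\le\tau$. To get (5), subtract $\mathbf 1q^\top T$ from both sides of (6) and multiply on the right by $I-q\mathbf 1^\top$.

Row $i$ of $K$ is $\sum_kq_k(T_{i\cdot}-T_{k\cdot})$ minus its $q$-mean. Hence $|K_{ij}|\le2\tau$, and convexity of the variance gives $\sum_j\ell_jK_{ij}^2\le H_2$. It follows that $|h_j|\le3\tau$ and $\sum_j\ell_jh_j^2\le(\sqrt{H_1}+\sqrt{H_2})^2\le2H$.

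Finally, $\bar L\nu_i^2=q_i\ell_i/\pi_i^2\le H_1$ and $\bar L\le H_1\sum_i\pi_i^2\le H_1$. ∎

Consequently $m_j\ge\theta/2$. Put $\kappa=\sum_j\ell_jh_j^2/m_j$. Lemma 1, Cauchy–Schwarz and $\sigma\theta^2\ge16H$ give

$$\kappa\le\frac{4H}\theta\le\frac{\sigma\theta}4,\qquad \nu_i\sum_j\frac{\ell_j|h_j|}{m_j}\le\frac{3H}\theta\le\frac{\sigma\theta}4. \tag{7}$$

Thus $\alpha>0$, and line 3 is well defined.

### 2.2 One epoch

For the analysis, we maintain numbers $u_j$ such that

$$Q_j(x):=u_j+\langle g_j,x-y_j\rangle+\tfrac{\ell_j}2\|x-y_j\|^2\ \ge\ \varphi_j(x)\quad\text{for all }x.$$

When component $j$ is queried, set $u_j=\varphi_j(y_j)$. In line 4, replace $u_j$ by the value of $Q_j$ at the new $y_j$, which leaves the function $Q_j$ unchanged.

For any point $p$, the function $Q_j$ lies above the tangent of $\varphi_j$ at $p$. Minimizing their difference gives

$$u_j-\varphi_j(p)-\langle\nabla\varphi_j(p),y_j-p\rangle\ge\frac{\|g_j-\nabla\varphi_j(p)\|^2}{2\ell_j}. \tag{8}$$

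Given a reference point $\hat x$, define

$$e=z-\hat x,\qquad\xi_j=g_j-\nabla\varphi_j(\hat x),\qquad B_j=u_j-\varphi_j(\hat x)-\langle\nabla\varphi_j(\hat x),y_j-\hat x\rangle.$$

By (8), $B_j\ge\|\xi_j\|^2/(2\ell_j)$. We measure progress by the energy

$$\mathcal E=\frac\sigma2\|e\|^2+\sum_jB_j .$$

**Lemma 2.** *Suppose that $\hat x$ and $\zeta\ge0$ are determined before a call to* Epoch$(R,\sigma)$*, and that*

$$\langle r+\nabla f(\hat x),u-\hat x\rangle\ge\tfrac\sigma2\|u-\hat x\|^2-\zeta\quad\text{whenever }r\in\partial R(u). \tag{9}$$

*Conditionally on the past, the epoch takes at most $25\theta$ steps in expectation, and*

$$\mathbb E\,\mathcal E_{\rm end}\le\mathcal E_{\rm start}/256+7\zeta .$$

*Proof.* For $b\in\mathbb R^n$, let

$$V(b)=\theta\mathcal E+\sum_jb_j\big(B_j-\langle\xi_j,e\rangle\big).$$

The sum is a Poisson-equation corrector, a standard device in stochastic approximation (Benveniste et al., 1990). Note that $V$ is affine in $b$.

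If $b$ is a row of $K$, then $|\sum_jb_jB_j|\le\theta\mathcal E/3$ and

$$\Big|\sum_jb_j\langle\xi_j,e\rangle\Big|\le\sqrt H\Big(2\sum_jB_j\Big)^{1/2}\|e\|\le\sqrt{H/\sigma}\;\mathcal E\le\theta\mathcal E/4.$$

Hence, for every convex combination $b$ of rows of $K$,

$$\theta\mathcal E/3\le V(b)\le2\theta\mathcal E. \tag{10}$$

Consider a step with index $i$. Write $\nu=\nu_i$ and $\Delta=z^+-z$, and mark quantities at the end of the step with $+$. We claim that

$$V^+(h-\nu\mathbf 1)+\nu\mathcal E^+\le V(K_{i\cdot})+\nu\zeta. \tag{11}$$

We pass from $V(K_{i\cdot})$ to $V^+(h-\nu\mathbf 1)$ in three moves.

*(a) Perform line 2 and replace $K_{i\cdot}$ by $h$.* Use primes for the new values, and put $\bar m=\theta+K_{ii}=m_i-1/\pi_i$. Inequality (8) at $p=y_i'$ gives

$$B_i\ge B_i'+\langle\xi_i',y_i-y_i'\rangle+\|\delta\|^2/(2\ell_i).$$

The update gives $\bar m(y_i-y_i')=(y_i'-z)/\pi_i$, and convexity gives $\langle\xi_i',y_i'-\hat x\rangle\ge B_i'$. Therefore

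$$\bar mB_i\ge m_iB_i'-\langle\xi_i',e\rangle/\pi_i+\bar m\|\delta\|^2/(2\ell_i).$$

Only the $i$th terms of $V$ are affected, so $V$ changes by at most

$$-K_{ii}\langle\delta,e\rangle-\bar m\|\delta\|^2/(2\ell_i).$$

*(b) Move $z$ and perform line 4, keeping $b=h$.* The term $m_jB_j$ changes by

$$h_j\langle\xi_j',\Delta\rangle+\frac{\ell_jh_j^2}{2m_j}\|\Delta\|^2,$$

while $-h_j\langle\xi_j,e\rangle$ changes by

$$-h_j\langle\xi_j',\Delta\rangle-\frac{\ell_jh_j^2}{m_j}\langle\Delta,e^+\rangle .$$

The unknown vectors $\xi_j'$ cancel. Including the change of $\frac{\sigma\theta}2\|e\|^2$, the total is

$$(\sigma\theta-\kappa)\big(\langle\Delta,e^+\rangle-\tfrac12\|\Delta\|^2\big).$$

*(c) Replace $h$ by $h-\nu\mathbf 1$.* The change is $-\nu\sum_jB_j^++\nu\langle\sum_j\xi_j^+,e^+\rangle$.

By line 4 and the definition of $\alpha$, the optimality condition of line 3 reads

$$(\sigma\theta-\kappa)\Delta+\nu\sum_j\xi_j^+-K_{ii}\delta=-\nu\big(r+\nabla f(\hat x)\big)$$

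for some $r\in\partial R(z^+)$. Add the three changes, substitute $e=e^+-\Delta$, and apply (9). The total is at most

$$-\nu\mathcal E^++\nu\zeta+\Big[K_{ii}\langle\delta,\Delta\rangle-\frac{\bar m}{2\ell_i}\|\delta\|^2-\frac{\sigma\theta-\kappa}2\|\Delta\|^2\Big].$$

By (7) and $\bar m\ge2\theta/3$, we have $\bar m(\sigma\theta-\kappa)\ge\sigma\theta^2/2\ge\ell_iK_{ii}^2$. The bracket is therefore nonpositive, which proves (11).

Now number the steps of the epoch $1,\dots,N$. The stopping time $N$ is bounded because all $\nu_i$ are positive. Let $\mathcal F_t$ be the history through step $t$, let a subscript $t$ denote the state after that step, and put

$$W_t=\mathbb E[V_t(K_{i_{t+1}\cdot})\mid\mathcal F_t].$$

By (5), $W_t=V_t(h-\nu\mathbf 1)$ for $t\ge1$. Then (10) and (11) give

$$\Big(1+\frac{\nu_{i_t}}{2\theta}\Big)(W_t-2\theta\zeta)\le V_{t-1}(K_{i_t\cdot})-2\theta\zeta .$$

Thus $\Pi_t(W_t-2\theta\zeta)$ is a supermartingale. Since $2^{11}\le\Pi_N\le\frac{13}{12}2^{11}$, optional stopping yields

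$$\mathbb EW_N\le2^{-11}W_0+\tfrac{13}6\theta\zeta.$$

The energy bound follows from (10).

For the length, the inequality $1+x\ge2^x$ on $[0,1]$ gives $\sum_{t\le N}\nu_{i_t}\le24\theta$. By (6), the vector $\psi=Tq\in[0,\tau]^n$ satisfies $P\psi=\psi-\mathbf 1+(\nu_i)_i$. Hence

$$\mathbb EN=\mathbb E\Big[\sum_{t\le N}\nu_{i_t}+\psi_{i_1}-\psi_{i_{N+1}}\Big]\le24\theta+\tau\le25\theta.\qquad∎$$

### 2.3 Proof of Theorem 1

Let $F_{-1}=F$ and $F_s=F_{s-1}+\frac{\mu_s}2\|\cdot-x_s\|^2$. Let $\hat x_s$ minimize $F_s$, with $\hat x_{-1}=x^*$.

Condition on the history before round $s$, and put $\rho=\|x_s-\hat x_s\|$. We use the reference point $\hat x_s$ throughout the round. The epoch with parameter $\sigma$ has regularizer

$$(F_s-f)+\tfrac{\sigma-\mu_s}2\|\cdot-x_s\|^2.$$

The function $F_s-f$ is $\mu_s$-strongly convex and has subgradient $-\nabla f(\hat x_s)$ at $\hat x_s$. Also,

$$\langle u-x_s,u-\hat x_s\rangle\ge\tfrac12\|u-\hat x_s\|^2-\tfrac12\rho^2.$$

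So (9) holds with $\zeta=(\sigma-\mu_s)\rho^2/2$.

We claim that each epoch starts with $\mathbb E\mathcal E\le16\sigma\rho^2$. For the first epoch, $\sigma=\bar L$ and smoothness gives $\mathcal E\le\bar L\rho^2$. If the claim holds for an epoch, Lemma 2 shows that it ends with $\mathbb E\mathcal E\le(\frac1{16}+\frac72)\sigma\rho^2\le4\sigma\rho^2$. Dividing $\sigma$ by four does not increase the energy, so the claim holds for the next epoch.

The last epoch has $\zeta=0$ and ends with $\mathbb E\mathcal E\le\mu_s\rho^2/16$. Thus

$$\mathbb E\|x_{s+1}-\hat x_s\|^2\le\rho^2/8.$$

The inequalities $F_s(\hat x_s)\le F_s(\hat x_{s-1})$ and $F_{s-1}(\hat x_s)\ge F_{s-1}(\hat x_{s-1})$ imply $\rho\le\|x_s-\hat x_{s-1}\|$. Removing the conditioning and iterating, we obtain

$$\mathbb E\|x_s-\hat x_{s-1}\|^2\le8^{-s}\|x_0-x^*\|^2,\qquad0\le s\le S.$$

Next, $\min F_s\le\min F_{s-1}+\frac{\mu_s}2\|x_s-\hat x_{s-1}\|^2$. The final proximal gradient step satisfies the standard bound $F(\tilde x)\le F(u)+\frac{\bar L}2\|u-x_S\|^2$ for all $u$. Taking $u=\hat x_{S-1}$ and using $F\le F_{S-1}$ gives

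$$\mathbb E[F(\tilde x)-F(x^*)]\le\sum_{s=0}^S\frac{\mu_s}2\,8^{-s}\|x_0-x^*\|^2\le\mu_0\|x_0-x^*\|^2.$$

By Lemma 2 and the cover-time bound, round $s$ takes $O\big(\tau(S+\log2n)+2^{S-s}\sqrt{H/\bar L}\big)$ expected steps. Summing over $s$ and adding the final cover completes the proof. ∎

## 3 A lower bound for every chain

**Theorem 2.** *Fix an irreducible $P$, constants $L_i>0$, and $\Theta,\varepsilon>0$. Start the chain from $\pi$. Consider a possibly randomized method that, at each step $t\le N$, obtains the value and gradient of $f_{i_t}$ at one point. Suppose that it returns an $\varepsilon$-optimal point with probability at least $9/10$, for every dimension $d$ and every instance of (1) with these constants. Then, for a universal $c>0$,*

$$N\ge c\Bigg(\tau+\sqrt{\Big(H_1+\frac{H_2}{\log2\tau}\Big)\frac\Theta\varepsilon}\Bigg).$$

We split a chain-like function between sets of components, as in Scaman et al. (2017) and Even (2023). We hide its coordinates using random directions and flat regions, as in Woodworth and Srebro (2016). The new ingredient is the choice of the sets as level sets of hitting-time differences.

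**Lemma 3.** *Let $A_1,A_2,\dots$ be sets of indices with $\sum_{i\in A_r}\ell_i\ge\omega>0$. Define $J_0=0$ and $J_t=J_{t-1}+\mathbb 1\{i_t\in A_{J_{t-1}+1}\}$. Under the hypothesis of Theorem 2,*

$$\mathbb EJ_N+1=\Omega\big(\sqrt{\omega\Theta/\varepsilon}\big).$$

*Proof.* Put $k=\lfloor2\mathbb EJ_N\rfloor+1$, so that $\Pr(J_N<k)\ge1/2$. Draw independent uniform unit vectors $v_1,\dots,v_k$ from $k$ orthogonal subspaces, each of dimension $b$. Set $a_0=\sqrt{\Theta/k}$, $\eta=a_0/(4k)$, and $a_r(x)=\langle v_r,x\rangle$ for $1\le r\le k$. Define

$$\psi_r=(a_{r-1}-a_r-\eta)_+^2,\qquad G_i=\sum_{r\le k:\ i\in A_r}\psi_r,\qquad w(x)=10(\|x\|^2-\Theta).$$

Let $\chi(0)=0$ and $\chi'(t)=\min\{1,t_+/\Theta\}$. We take $x_0=0$, $\Psi=0$ and

$$f_i=\frac{L_i}{C}\big[G_i+\chi(w-G_i)\big].$$

*The instance is admissible.* The bracket is a convex, coordinatewise nondecreasing function of $(G_i,w)$, so it is convex in $x$. Since $G_i\le2\Theta+4\|x\|^2$, the bracket equals $w-\Theta/2$ whenever $\|x\|^2\ge13\Theta/6$.

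Its gradient is $(1-\chi')\nabla G_i+\chi'\nabla w$. On the ball $\|x\|^2\le3\Theta$, both $\nabla G_i$ and $\nabla w$ are $O(1)$-Lipschitz and have norm $O(\sqrt\Theta)$, while $\chi'$ is $1/\Theta$-Lipschitz. Hence $f_i$ is $L_i$-smooth on $\mathbb R^d$ for a universal $C$. Finally, $F\ge0$, and $F$ vanishes at $x^*=a_0\sum_rv_r$, where $\|x^*\|^2=\Theta$.

*A good output must find $v_k$.* If $a_k(x)\le\eta/2$, then $\sum_r(a_{r-1}-a_r-\eta)\ge a_0/2$. By Cauchy–Schwarz,

$$F(x)\ge\frac\omega C\sum_r\psi_r(x)\ge\frac{\omega\Theta}{4Ck^2}. \tag{12}$$

The same lower bound on $F$ holds if $\|x\|^2>3\Theta$, because of $w$.

*The method does not find it.* Fix the method's randomness and an index sequence with $J_N<k$. Simulate the method, answering query $t$ with all terms $\psi_r$, $r>J_t$, deleted. Query $t$ is then independent of every $v_r$ with $r>J_{t-1}$, and the output is independent of $v_k$.

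For a point $x$ independent of $v_r$, Chebyshev's inequality gives

$$\Pr\big(\|x\|^2\le3\Theta,\ |a_r(x)|>\eta/2\big)\le12\Theta/(b\eta^2).$$

Choose $b$ so large that, with probability at least $9/10$, none of these at most $k(N+1)$ events occurs.

In that case all simulated answers are correct. Outside the ball, they depend only on $w$. Inside it, every term deleted from $G_{i_t}$ has $r\ge J_{t-1}+2$, so its value and gradient vanish at the query.

The true run therefore has error at least the bound in (12) with probability at least $9/20$. The same holds for some fixed choice of the $v_r$. The hypothesis forces $\omega\Theta/(4Ck^2)\le\varepsilon$. ∎

*Proof of Theorem 2.* We treat the three terms in turn.

*The term $\tau$.* By (4), $\sum_k\pi_kT_{ik}$ does not depend on $i$, so it is at most $\max_j(\pi^\top T)_j$. Averaging $T_{ij}\le T_{ik}+T_{kj}$ over $k\sim\pi$ shows that some $j$ has $(\pi^\top T)_j\ge(\tau-1)/2$. On the other hand,

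$$(\pi^\top T)_j\le N+(\tau-1)\Pr\big(j\notin\{i_1,\dots,i_N\}\big).$$

If $N\le(\tau-1)/4$, component $j$ is thus unseen with probability at least $1/4$.

Take $d=1$, $\Psi(x)=Mx^2/(2\sqrt\Theta)$ and $f_j(x)=\pm nMx$, with all other components zero. The minimizers are $\mp\sqrt\Theta$. For large $M$, no point is $\varepsilon$-optimal for both signs, so one sign causes failure with probability at least $1/8$. Hence $N>(\tau-1)/4$, and so $N\ge\tau/5$.

*The term $H_1$.* Apply Lemma 3 with every $A_r=\{i\}$. Then $\mathbb EJ_N=N\pi_i$ and $\omega=\ell_i$. Since $1/\pi_i\le\tau$, maximizing over $i$ gives $N+\tau=\Omega(\sqrt{H_1\Theta/\varepsilon})$.

*The term $H_2$.* Let $\gamma_j=T_{ij}-T_{kj}$, for a pair $(i,k)$ attaining $H_2$. For $a\in\mathbb R$ and $u>0$, let the sets $A_r$ alternate between $\{\gamma\ge a+u\}$ and $\{\gamma\le a\}$, in this order. We first show that

$$\mathbb EJ_N\le2N/u+1. \tag{13}$$

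The reversed sequence $j_t=i_{N+1-t}$ is a stationary chain with kernel $\hat P_{jl}=\pi_lP_{lj}/\pi_j$. We have $J_N\le2U+1$, where $U$ counts the upcrossings of $[a,a+u]$ by $\gamma_{j_t}$. By (4), $\gamma_j=(Z_{kj}-Z_{ij})/\pi_j$, and

$$(\hat P\gamma)_j=\gamma_j+\big(\mathbb 1\{j=i\}-\mathbb 1\{j=k\}\big)/\pi_j .$$

By Jensen's inequality, $Y_t=(\gamma_{j_t}-a)_+$ has conditional expected increment at least $-\mathbb 1\{j_t=k\}/\pi_k$. This lower bound has mean $-1$.

As in Doob's upcrossing argument, let the adapted indicator $I_t$ switch on when $Y_t=0$ and off when $Y_t\ge u$. By stationarity,

$$u\,\mathbb EU\le\mathbb E\sum_{t<N}I_t(Y_{t+1}-Y_t)=-\mathbb E\sum_{t<N}(1-I_t)(Y_{t+1}-Y_t)\le N.$$

This proves (13).

Now let $\bar a$ be a median of $\gamma$ under $q$, and put

$$p(u)=q\{|\gamma-\bar a|\ge u\},\qquad\Gamma=\sup_{u>0}u^2p(u).$$

Note that $p(u)=0$ for $u>2\tau$. For one of the choices $a=\bar a$ and $a=\bar a-u$, both alternating sets have $q$-mass at least $p(u)/2$. Lemma 3 and (13) then give $N+\tau=\Omega(\sqrt{\bar L\Gamma\Theta/\varepsilon})$. Finally,

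$$H_2\le\bar L\int_0^{2\tau}2u\,p(u)\,du\le\bar L\,(1+2\Gamma\log2\tau)\le H_1+2\bar L\Gamma\log2\tau.$$

Combining the three bounds proves the theorem. ∎

## 4 Examples

**Independent sampling.** If the indices are drawn independently from $p$, then $T_{ij}=\mathbb 1\{i\ne j\}/p_j$, and so $H_2\le2H_1$. The $\varepsilon$-dependent terms in (3) and Theorem 2 therefore agree up to a constant for every positive $p$.

The choice $p_i=\frac1{2n}+\frac{\sqrt{L_i}}{2\sum_j\sqrt{L_j}}$ turns (3) into

$$O\Big(n\log^2(2n)+\sum_{i=1}^n\sqrt{\frac{L_i\Theta}{n\varepsilon}}\Big).$$

This is at most of the order of (2) once $\bar L\Theta/\varepsilon\ge n\log^2(2n)$. Its second term is smaller than $\sqrt{n\bar L\Theta/\varepsilon}$ by a factor of up to $\sqrt n$. That term also avoids the logarithmic factor incurred by applying Jin et al. (2022) to a regularized objective. The additive term is larger than that of the best methods with free access to the components.

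**Random walks.** Let all $L_i=L$, and let $P$ be the simple random walk on a connected vertex-transitive graph. Put $\Lambda=\sum_{\lambda\ne1}(1-\lambda)^{-2}$, summed over the eigenvalues of $P$ with multiplicity.

By (4), the variance in $H_2$ equals $n\|Z_{i\cdot}-Z_{k\cdot}\|^2$. The rows of $Z-\mathbf 1\mathbf 1^\top/n$ sum to the zero vector, and each has squared norm $\Lambda/n$. Hence $2L\Lambda\le H_2\le4L\Lambda$, and

$$H\asymp L(n+\Lambda).$$

On the torus $\mathbb Z_M^D$, with $D$ fixed and $n=M^D$, the eigenvalue at frequency $k$ satisfies $1-\lambda_k\asymp\|k\|^2/M^2$ for $\|k\|_\infty\le M/2$. Thus $\Lambda\asymp M^4\sum_{r=1}^Mr^{D-5}$.

**Cyclic order.** Here $T_{ij}=(j-i)\bmod n$, which gives $\tau=n$ and $H\asymp Ln^2$ when all $L_i=L$.

| Sampling | $\tau$ | Coefficient of $\sqrt{L\Theta/\varepsilon}$ in (3) |
|---|---|---|
| Independent, uniform | $n$ | $\sqrt n$ |
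| Torus, $D\ge5$ | $n$ | $\sqrt n$ |
| Torus, $D=4$ | $n$ | $\sqrt{n\log n}$ |
| Torus, $D=3$ | $n$ | $n^{2/3}$ |
| Torus, $D=2$ | $n\log n$ | $n$ |
| Torus, $D=1$ | $n^2$ | $n^2$ |
| Cyclic order | $n$ | $n$ |

*Table 1: Orders of magnitude for equal smoothness constants. The hitting times of tori are classical (Levin and Peres, 2017). By Theorem 2, the last column is optimal up to a constant in the first two rows, and up to $O(\sqrt{\log n})$ in the others.*

For comparison, accelerated gradient descent with one cover of the chain per iteration has a coefficient of at least $n$ in every row. For $D\ge5$, our coefficient is that of independent sampling, even though the lazy walk needs order $n^{2/D}$ steps to mix.

## 5 Conclusions

We extended non-uniform variance reduction from independent indices to arbitrary known irreducible Markov chains, at an accelerated rate. In high dimension, this rate is nearly optimal for each chain and each choice of smoothness constants.

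Two gaps remain: a factor $\sqrt{\log2\tau}$ in the term involving $H_2$, and a factor $\log^2 2\tau$ in the additive term. Our bounds count component gradients. After $K$ has been computed, the method uses $O(nd)$ memory, and each step uses $O(nd)$ arithmetic operations and one proximal map. Unknown transition matrices and random reshuffling are not covered.
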